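# Terminal Parameter Identification under Prescribed-Time Control for Parameter-Varying Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive prescribed-time control the parameter estimates converge at the deadline $T$, but their limits need not be true. We ask when an estimate can converge to the terminal value $\theta_T$ of a time-varying parameter while the regressor is being driven to zero. We consider strict-feedback systems with analytic, linearly independent regressors, exact state measurement, and an input gain that varies arbitrarily between unknown positive bounds. The parameter may vary abruptly, but differs from an unknown polynomial by $O((T-t)^\sigma)$. First, we attach a rational number $e(h)$ to each combination $h^\top\theta$. No deterministic regulator with bounded input identifies $h^\top\theta_T$ if $\sigma\le e(h)$, and otherwise its worst-case error is at least of order $(T-t)^{\sigma-e(h)}$. Second, we construct a globally stabilizing scheme, with piecewise continuous input, that attains this order from every nonzero initial state. It does so for all $\sigma>e(h)$ when the system is in normal form or its regressors depend only on the first state, and for all sufficiently large $\sigma$ in general. Third, for monomial regressors in normal form, we compute $e(h)$ from the Newton polyhedron and show that every nonnegative rational occurs.

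**Index Terms:** adaptive control, prescribed-time control, time-varying parameters, parameter identification.

## I. Introduction

Prescribed-time control brings the state to the origin at a time chosen by the user. It was developed for normal-form systems in [1] and extended to strict-feedback systems with unknown constant parameters in [2]. Ye and Song [3] allowed the parameters to vary quickly or abruptly, using the congelation of variables method of [4]. Their main theorem states that the estimates have limits at the deadline and notes that these limits may be wrong. The same phenomenon is familiar in asymptotic regulation [5].

Exact identification is well understood for constant parameters. Independent nonlinear regressors favor convergence in tracking [6], excitation over one interval suffices [7], and one experiment can identify an analytic model [8]. Parameters that lie in a known finite-dimensional space of time functions reduce to the constant case [9]. For more general variation, there are estimators that assume an exciting regressor [10], [11], and structural tests for recovering the whole parameter path [12].

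These results do not decide whether the limit at the deadline can be made true. Early data do not determine the final value of a varying parameter, and late data come from a vanishing regressor. Normalization does not settle the matter, because one regressor component may vanish faster than another. A small variation in the coefficient of the larger component then conceals the coefficient of the smaller one.

This paper measures that concealment and designs a controller to overcome it. To our knowledge the question has not been studied. There are three contributions.

- For analytic strict-feedback systems, we prove a lower bound on the identification error of every deterministic regulator. It depends on rational exponents determined by the regressors and by the required decay of the input.
- We give a global prescribed-time scheme that attains the bound for all parameter combinations at once. This holds for normal-form systems and for regressors depending only on $x_1$. For other systems it holds when the parameter has an expansion of sufficiently high order at $T$. At lower orders we prove an upper bound that may not match.
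- For the first two classes, we characterize when mere convergence of the parameter suffices. For monomial regressors in normal form, we compute all exponents by linear programming.

Section II states the problem and four lemmas. Section III gives the design, Section IV the results and proofs, and Section V examples. Section VI concludes. No stability result of [3] is used.

*Notations:* $\underline x_i=(x_1,\dots,x_i)$. Norms are Euclidean or induced, and $A^+$ is the pseudoinverse of $A$. We write $f\asymp g$ when $f/g$ lies between positive constants. The positive constant $C$ may change from line to line.

## II. Problem Formulation and Some Preliminaries

### A. Problem Formulation

Consider, on $[0,T)$,

$$
\begin{aligned}
\dot x_i&=x_{i+1}+\phi_i^\top(\underline x_i)\theta(t),\qquad i<n,\\
\dot x_n&=b(t)u+\phi_n^\top(x)\theta(t),
\end{aligned}\tag{1}
$$

with $\theta(t)\in\mathbb R^q$. Let $\Phi(x)$ be the matrix with rows $\phi_i^\top$. The system is in *normal form* if $\phi_1,\dots,\phi_{n-1}$ vanish identically.

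**Assumption 1.** The $\phi_i$ are known and real analytic, with $\phi_i(0)=0$. No constant $v\ne0$ satisfies $\Phi(x)v\equiv0$.

**Assumption 2.** The functions $\theta$ and $b$ are measurable, $\theta$ is bounded, and $0<\underline b\le b(t)\le\bar b$. All these bounds are unknown.

Without the independence in Assumption 1, even a constant parameter could not be identified.

**Definition 1** (as in [3])**.** The closed loop is *prescribed-time globally stable* if $\|x(t)\|\le\varrho(\|x(0)\|,1/(T-t))$ for a class $\mathcal{KL}$ function $\varrho$.

**Definition 2.** For $\sigma,L>0$, the class $\mathcal S_\sigma(L)$ consists of the measurable $\theta$ for which there is a polynomial $P$ of degree less than $\sigma$ with

$$
\|\theta(t)\|\le L,\qquad \|\theta(t)-P(t)\|\le L(T-t)^\sigma,\qquad 0\le t<T.
$$

The *terminal value* is $\theta_T=\lim_{t\to T}\theta(t)=P(T)$.

Functions of Hölder order $\sigma$ belong to such a class. So do parameters with arbitrarily frequent jumps, provided the deviations decay at the stated rate.

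A *scheme* is a deterministic rule that computes $u(t)$ and $\hat\theta(t)$ from the exact record $x|_{[0,t]}$, with a unique closed-loop solution on every initial subinterval of $[0,T)$. Fix a rational $\kappa\ge0$. A scheme is *$\kappa$-regulating* if every closed-loop solution satisfies

$$
\lim_{t\to T}x(t)=0,\qquad |u(t)|\le C(T-t)^\kappa,\tag{2}
$$

where $C$ may depend on the solution. Thus $\kappa=0$ requires a bounded input and $\kappa>0$ a vanishing one.

**Control Objective.** Find a $\kappa$-regulating scheme that satisfies Definition 1 and makes $\hat\theta(t)-\theta_T$ decay as fast as possible.

**Remark 1.** The estimators of [3] refer to an average of $\theta$ and to its radius of variation. Neither can be identified over $[0,T)$ when $\operatorname{rank}\Phi<q$ everywhere, as in normal form with $q\ge2$. Adding a bounded measurable selection of $\ker\Phi(x(t))$ on $[0,T/2]$ can change both without changing the data. This is why we study the terminal value.

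### B. Useful Lemmas

Put

$$
w_i=n-i+1+\kappa,\qquad \Lambda_\rho=\operatorname{diag}(\rho^{w_1},\dots,\rho^{w_n}),\qquad B_\rho=\Lambda_\rho[-1,1]^n.
$$

We will see that (2) confines $x(t)$ to $B_{C(T-t)}$. Let $\Pi(x)=\Phi(x)^+\Phi(x)$, the orthogonal projector onto the row space of $\Phi(x)$. The largest visible part of a parameter direction $v$ within $B_\rho$ is

$$
E_\rho(v)=\sup_{x\in B_\rho}\|\Pi(x)v\|.
$$

In normal form, $\|\Pi v\|=|\phi_n^\top v|/\|\phi_n\|$ wherever $\phi_n\ne0$.

**Lemma 1.** For each $v\ne0$ there is a rational $\gamma(v)\ge0$ with $E_\rho(v)\asymp\rho^{\gamma(v)}$ on $(0,1]$. The function $\gamma$ takes at most $q$ values. For $h\ne0$ define

$$
e(h)=\max\{\gamma(v):h^\top v\ne0\}.\tag{3}
$$

There are constants $C$ and $N\ge1$ with the following property. For every small $\rho$, there are an invertible matrix $W_\rho$ and points $p_1,\dots,p_q\in[-1,1]^n$ such that $F_\rho(\xi)=\Pi(\Lambda_\rho\xi)W_\rho$ satisfies

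$$
\|h^\top W_\rho\|\le C\|h\|\rho^{-e(h)}\quad\text{for all }h\neq0,\tag{4a}
$$

$$
C^{-1}\|a\|\le\max_j\|F_\rho(p_j)a\|\le C\|a\|\quad\text{for all }a,\tag{4b}
$$

$$
\|F_\rho(\xi)-F_\rho(p_j)\|\le\rho\quad\text{if }\|\xi-p_j\|\le\rho^N.\tag{4c}
$$

*Proof:* See Appendix I. ∎

These points may lie in very thin parts of the box. The next lemma supplies points that are easier to reach but may be less informative.

**Lemma 2.** For each $v\ne0$ there is a finite $\bar\gamma(v)\ge\gamma(v)$ such that $\|\Pi(\Lambda_\rho\xi)v\|\asymp\rho^{\bar\gamma(v)}$ as $\rho\to0$, for every $\xi$ outside a proper algebraic set. Define $\bar e(h)$ by (3) with $\bar\gamma$ in place of $\gamma$. If $\Phi$ depends only on $x_1$, then $\bar e=e$.

For small $\rho$ there are invertible matrices $\bar W_\rho$, and points $p_{q+1},\dots,p_{2q}\in[-1,1]^n$ independent of $\rho$, for which (4a) and (4b) hold with $\bar e$, $\bar W_\rho$ and $\bar F_\rho(\xi)=\Pi(\Lambda_\rho\xi)\bar W_\rho$. Moreover,

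$$
\bar F_\rho(\xi)-\bar F_\rho(p_j)\to0\quad\text{as }(\rho,\xi)\to(0,p_j),\quad j>q.\tag{5}
$$

*Proof:* See Appendix II. ∎

The last two lemmas adapt standard arguments from funnel control [13] and prescribed performance control [14]. Write $\beta(z)=z/(1-z^2)$ for $|z|<1$.

**Lemma 3.** Let $z$ be locally absolutely continuous, with $|z|<1$ and $|z(0)|\le1/2$. Suppose $\eta z'=H-g\beta(z)$, where $\eta>0$, $|H|\le\bar H$ and $g\ge\underline g>0$. Then $|\beta(z)|\le\max\{2/3,\bar H/\underline g\}$.

*Proof:* The bound holds initially, and $zz'<0$ almost everywhere on the set where it fails. ∎

**Lemma 4.** On $0\le\tau<\ell$, consider

$$
\xi_i'=\xi_{i+1}+f_i(\tau,\underline\xi_i),\quad i\le n,\qquad \xi_{n+1}=b\bar u.
$$

Let each $f_i$ be measurable in $\tau$, zero at $\xi=0$, and Lipschitz on bounded sets uniformly in $\tau$. With $R=\|\xi(0)\|>0$, $\nu=1-\tau/\ell$ and $\alpha_0=0$, set

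$$
z_i=\frac14\Big(\frac{\xi_i}{R\nu^{n+2-i}}-\alpha_{i-1}\Big),\qquad \alpha_i=-\beta(z_i),\qquad \bar u=R\nu\alpha_n.\tag{6}
$$

The solution exists uniquely on $[0,\ell)$, and $\|\xi\|+|\bar u|\le CR\nu$. The constant depends only on $n,\ell,\underline b,\bar b$, the Lipschitz bounds, and an upper bound for $R$.

*Proof:* See Appendix III. ∎

## III. Prescribed-Time Control and Estimator Design

The controller first brings the state to zero. It then makes excursions of shrinking size to the points of Lemmas 1 and 2. At each point it briefly switches the input off, which removes $b(t)$ from the measurement.

Fix an integer $m\ge0$, the degree of the polynomial to be fitted. Put $M=2q(m+1)$ and $\ell=1/(6M)$. Choose $\rho_*\le1$ so that Lemmas 1 and 2 apply for $\rho\le\rho_*$.

### A. System Reparameterization

Let $\rho_k=2^{-k}T$. *Stage $k$* is the interval $[T-\rho_k,T-\rho_k/2)$. On it write $\rho=\rho_k$ and

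$$
\tau=1-(T-t)/\rho\in[0,1/2),\qquad \xi=\Lambda_\rho^{-1}x,\qquad \bar u=\rho^{-\kappa}u.
$$

System (1) becomes

$$
\xi_i'=\xi_{i+1}+\rho\,\psi_i^\top(\underline\xi_i)\theta,\qquad \xi_{n+1}=b\bar u,\tag{7}
$$

where $\psi_i=\rho^{-w_i}\phi_i(\Lambda_\rho\xi)$. We have $\phi_i(0)=0$ and $w_j\ge w_i$ for $j\le i$. Hence $\psi_i$ and each of its derivatives are bounded on bounded sets, uniformly in $\rho\le T$.

A *reset* applies (6) for a scaled time $\ell$, or applies zero input if the state is already zero. It ends at $\xi=0$.

Stage $0$ consists of one reset followed by zero input. A stage $k\ge1$ is *active* if $\rho_k\le\min\{\rho_*,\|x(0)\|\}$. On the other stages $k\geq1$ the input is zero.

### B. Excursion Design

Divide each active stage into $M$ slots of scaled length $3\ell$. Assign each of the $2q$ targets $p_j$ to $m+1$ slots, in a fixed order. Put $\eta=\rho^{N+1}/2$.

Let $\vartheta$ be the polynomial $\hat P_{k-1}$ of Section III-C if that polynomial is defined and its norm is at most $\rho^{-1/2}$ throughout stage $k$. Otherwise let $\vartheta=0$. Each slot starts at $\xi=0$ and has three steps.

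*Step 1 (launch).* For a scalar polynomial $y$ of degree at most $2n-1$, define

$$
Y_1=y,\qquad Y_{i+1}=Y_i'-\rho\,\psi_i^\top(\underline Y_i)\vartheta,\quad i<n.\tag{8}
$$

Each $Y_i$ equals $y^{(i-1)}$ plus a smooth function of $\tau$ and the lower derivatives of $y$. Hermite interpolation therefore gives a unique $y$ with $Y=0$ at the start of the slot and $Y=p_j$ after time $\ell$.

The polynomial $\rho\vartheta$ has degree at most $m$ and norm at most $1$ on the stage, so its $\tau$-derivatives are uniformly bounded. Thus $Y$ and $Y'$ are bounded by a constant of the design. For time $\ell$, apply

$$
\bar u=-\beta\big((\xi_n-Y_n)/\eta\big).\tag{9}
$$

*Step 2 (coast).* Apply $\bar u=0$ for time $\eta\ell$, and keep $Y=p_j$.

*Step 3 (reset).* Perform a reset, and then apply zero input until the slot ends.

If $\|\xi-Y\|$ reaches $1$ during Step 1 or 2, the slot is *aborted* and Step 3 starts at once.

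### C. Estimator Design

During a coast the record of $x$ gives, almost everywhere,

$$
\zeta(t):=\Phi(x)^+\big(\dot x-(x_2,\dots,x_n,0)^\top\big)=\Pi(x(t))\theta(t).
$$

After an active stage $k$ without aborts, let $\hat P_k$ minimize

$$
\sum_{\text{coasts }I\text{ of stage }k}\frac1{|I|}\int_I\|\zeta(t)-\Pi(x(t))P(t)\|^2dt\tag{10}
$$

over $\mathbb R^q$-valued polynomials of degree at most $m$. Ties are broken by least coefficient norm. Set $\hat\theta=\hat P_k(T)$ on the next stage. After any other stage keep the previous estimate, starting from $\hat\theta(0)=0$.

The design uses only $\Phi$, $T$, $\kappa$ and $m$.

## IV. Main Results & Convergence Analysis

Assumptions 1 and 2 are in force throughout.

### A. Main Theorems

**Theorem 1 (Lower Bound for Strict-Feedback Systems).** Fix any $\kappa$-regulating scheme, any $x(0)$ and $b$, any $h\ne0$, and $\sigma,L>0$.

1. If $\sigma\le e(h)$, two parameters in $\mathcal S_\sigma(L)$ with different values of $h^\top\theta_T$ produce the same state and input on $[0,T)$.
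2. If $\sigma>e(h)$, there is $c>0$ such that, for every $t<T$,
$$
\sup_{\theta\in\mathcal S_\sigma(L)}|h^\top(\hat\theta(t)-\theta_T)|\ge c\,(T-t)^{\sigma-e(h)}.
$$

**Theorem 2 (Prescribed-Time Control with Terminal Identification).** The scheme of Section III has the following properties.

1. It is $\kappa$-regulating and prescribed-time globally stable. Its input is piecewise continuous on $[0,T)$.
2. Let $x(0)\ne0$, $h\neq0$ and $0<\sigma\le m+1$. Uniformly over $\theta\in\mathcal S_\sigma(L)$, for $t$ close to $T$,
$$
|h^\top(\hat\theta(t)-\theta_T)|\le C(T-t)^{\sigma-\bar e(h)}.\tag{11}
$$
3. In (11), $\bar e(h)$ can be replaced by $e(h)$ in each of these cases:
   - (a) the system is in normal form;
   - (b) $\Phi$ depends only on $x_1$;
   - (c) $\sigma\ge\sigma_0:=N+\max_{h\neq0}\bar e(h)$.

In cases (a)–(c), the optimal worst-case error therefore has exact order $(T-t)^{\sigma-e(h)}$ whenever $\sigma>e(h)$.

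**Remark 2.** Faster regulation makes identification harder. Indicate the dependence on $\kappa$ by an index. For $\rho\le1$,

$$
B^0_{\rho^{1+\kappa}}\subset B^\kappa_\rho\subset B^0_{\rho^{1+\kappa/n}},
$$

and hence

$$
(1+\kappa/n)\,e_0(h)\le e_\kappa(h)\le(1+\kappa)\,e_0(h).
$$

Taking $\kappa>0$ small gives the following for cases (a) and (b) with $x(0)\ne0$. *Some scheme with bounded input achieves $x\to0$, $u\to0$ and $h^\top\hat\theta\to h^\top\theta_T$ throughout $\mathcal S_\sigma(L)$ if and only if $\sigma>e_0(h)$.*

### B. Two Corollaries

The first corollary assumes no rate for $\theta$.

**Corollary 1 (Arbitrarily Fast Variation).** In case (a) or (b), let $x(0)\ne0$ and $h\ne0$. The following are equivalent.

1. Every $v$ with $\Pi(x)v\to0$ as $x\to0$ satisfies $h^\top v=0$. Equivalently, $e(h)=0$.
2. Some $0$-regulating scheme achieves $h^\top\hat\theta\to h^\top\theta_T$ for every bounded measurable $\theta$ that has a limit at $T$.
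3. There are a $1$-regulating scheme and a constant $C$ such that, for every bounded measurable $\theta$ and every $\ell_\theta\in\mathbb R^q$,
$$
\limsup_{t\to T}|h^\top(\hat\theta(t)-\ell_\theta)|\le C\limsup_{t\to T}\|\theta(t)-\ell_\theta\|.
$$

In the language of [3] and [4], item 3 says that the congealed parameter is recovered to within a multiple of the radius of variation.

**Corollary 2 (Monomial Regressors).** Let the system be in normal form with $\phi_n=(x^{a_1},\dots,x^{a_q})^\top$, where the multi-indices $a_j$ are distinct and nonzero. The exponent (3) of the $j$th parameter is

$$
e_j=\max\{w^\top(a_j-a):a\in\operatorname{conv}(a_1,\dots,a_q),\ a\le a_j\},\tag{12}
$$

where the inequality is componentwise. In particular, $e_j=0$ exactly when $a_j$ lies on a compact face of the Newton polyhedron $\operatorname{conv}(a_1,\dots,a_q)+\mathbb R^n_{\ge0}$.

**Remark 3.** The space of vectors $v$ in Corollary 1 is the fiber at the origin of the first Glaeser refinement of $\ker\Phi$. That construction is used to study continuous solutions of linear equations [15].

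### C. Convergence Analysis

**Proof of Theorem 1.** Let $(x,u)$ be the closed-loop solution for $\theta=0$. Then (1) is a chain of integrators. Integrating backward from $x(T)=0$ and using (2) gives $|x_i(t)|\le C(T-t)^{w_i}$. Thus $x(t)\in B_{C(T-t)}$.

Choose $v$ with $h^\top v\ne0$ and $\gamma(v)=e:=e(h)$. Lemma 1 and $\|\Pi\|\le1$ give

$$
\|\Pi(x(t))v\|\le C(T-t)^e,\qquad 0\le t<T.\tag{13}
$$

The function $\delta(t)=v-\Pi(x(t))v$ is bounded and measurable, and $\Phi(x(t))\delta(t)=0$.

Suppose $\sigma\le e$. For small $\lambda>0$, (13) shows that $\pm\lambda\delta\in\mathcal S_\sigma(L)$, with terminal values $\pm\lambda v$. Both parameters produce the solution $(x,u)$. This proves item 1.

Suppose $\sigma>e$, and fix $t_1<T$. Put $\lambda=\lambda_0(T-t_1)^{\sigma-e}$. Let $\theta^\pm=\pm\lambda\delta$ on $[0,t_1]$ and $\theta^\pm=\pm\lambda v$ afterward. For $t\le t_1$,

$$
\|\theta^\pm(t)\mp\lambda v\|\le C\lambda_0(T-t_1)^{\sigma-e}(T-t)^e\le C\lambda_0(T-t)^\sigma.
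$$

Both parameters therefore belong to $\mathcal S_\sigma(L)$ for a small $\lambda_0$ independent of $t_1$. They produce the same record on $[0,t_1]$, and so the same $\hat\theta(t_1)$. For one of them the error is at least $\lambda|h^\top v|$. ∎

**Proof of Theorem 2.**

*Regulation.* Until a launch or coast ends or is aborted, $\|\xi\|\le\|Y\|+1\le C$. During a launch, $z=(\xi_n-Y_n)/\eta$ starts at zero and satisfies

$$
\eta z'=\rho\psi_n^\top\theta-Y_n'-b\beta(z).
$$

Lemma 3 bounds $\bar u$ independently of $\eta$ and keeps $z$ away from $\pm1$. The solution thus exists uniquely through Steps 1 and 2. Lemma 4 covers Step 3, and the origin is invariant under zero input.

Consequently $\|\xi\|+|\bar u|\le C$ on all active stages. Since $\rho/2<T-t\le\rho$, this gives (2).

On stage $0$, Lemma 4 gives $\|x\|\le C\|x(0)\|$. On an active stage, $\|x\|\le C\rho$ and $\rho\le\|x(0)\|$. On the remaining stages $x=0$. Hence

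$$
\|x(t)\|\le C\sqrt{\|x(0)\|\,(T-t)},
$$

where $C$ may be taken continuous and nondecreasing in $\|x(0)\|$. Each stage has finitely many switching times. This proves item 1.

*Accuracy of the launch.* Let $\epsilon=\xi-Y$. It starts at zero, and $|\epsilon_n|<\eta$ during the launch. For $i<n$, (7) and (8) give

$$
\epsilon_i'=\epsilon_{i+1}+\big(\psi_i(\underline\xi_i)-\psi_i(\underline Y_i)\big)^\top\rho\vartheta+\rho\,\psi_i^\top(\underline\xi_i)(\theta-\vartheta).
$$

During the coast the state moves by at most $C\eta$. Gronwall's inequality therefore gives, in Steps 1 and 2,

$$
\|\epsilon\|\le C\Big(\eta+\rho\sup_{\text{stage }k}\|\theta-\vartheta\|\Big).\tag{14}
$$

In normal form the second term is absent.

Since $\|\vartheta\|\le\rho^{-1/2}$, the right side of (14) is always $O(\sqrt\rho)$. For large $k$ there are thus no aborts, and every coast stays within $C\sqrt\rho$ of its target. Here and below, "large $k$" depends on $\theta$ and $b$ only through their bounds.

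*Least squares.* Let $P$ be any polynomial of degree at most $m$, and put

$$
r_k=\sup_{\text{stage }k}\|\theta-P\|.
$$

The cost (10) of $P$ is at most $Mr_k^2$, and so is the cost of $\hat P_k$. For $Q=\hat P_k-P$, the triangle inequality yields

$$
\sum_I\frac1{|I|}\int_I\|\Pi(x)Q\|^2dt\le4Mr_k^2.\tag{15}
$$

Write $Q(t)=\bar W_\rho A(\tau)$ and $|A|=\max_{0\le\tau\le1}\|A(\tau)\|$. Let $\tau_{j0},\dots,\tau_{jm}$ be the starting times of the coasts with target $p_j$. They are distinct and independent of $k$. For $j>q$, (4b), (5) and (14) show that on the coast starting at $\tau_{jl}$,

$$
\|\Pi(x)Q-\bar F_\rho(p_j)A(\tau_{jl})\|\le o(1)|A|\qquad(k\to\infty).\tag{16}
$$

A polynomial of degree at most $m$ is controlled by its values at $m+1$ fixed points. Applying this to $\bar F_\rho(p_j)A$ and then using (4b), we get

$$
\max_{j>q,\,l}\|\bar F_\rho(p_j)A(\tau_{jl})\|\ge c\max_{0\le\tau\le1}\max_{j>q}\|\bar F_\rho(p_j)A(\tau)\|\ge c'|A|.
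$$

With (15) and (16), this gives $|A|\le Cr_k$ for large $k$. By (4a),

$$
\max_{T-\rho_k\le t\le T}|h^\top(\hat P_k-P)(t)|\le C\|h\|\,\rho_k^{-\bar e(h)}r_k.\tag{17}
$$

The constant in (17) depends only on the design.

For $\theta\in\mathcal S_\sigma(L)$, take $P$ from Definition 2. Its degree is at most $m$, and $r_k\le L\rho_k^\sigma$. Since $T-t\asymp\rho_k$ on stage $k+1$, evaluating (17) at $T$ proves item 2.

*The optimal exponent.* Suppose that

$$
\|\epsilon\|\le\rho^N\quad\text{on all coasts, for all large }k.\tag{18}
$$

Then (4c) gives (16) for $j\le q$, with $W_\rho,F_\rho$ in place of $\bar W_\rho,\bar F_\rho$. The same argument proves (17) with $e(h)$ in place of $\bar e(h)$.

In case (a), (14) reads $\|\epsilon\|\le C\rho^{N+1}$, so (18) holds for every bounded $\theta$. In case (b), $\bar e=e$ by Lemma 2.

In case (c), apply (17) to stage $k-1$. On stage $k$ it gives

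$$
\|\theta-\hat P_{k-1}\|\le C\rho^{\sigma-\max\bar e}\le C\rho^N.
$$

Thus $\hat P_{k-1}$ is bounded there, and $\vartheta=\hat P_{k-1}$ for large $k$. Now (14) gives $\|\epsilon\|\le C\rho^{N+1}$, and (18) follows. This proves item 3. ∎

**Proof of Corollary 1.** We have $\gamma(v)>0$ exactly when $\Pi(x)v\to0$ as $x\to0$. The two forms of item 1 therefore agree and do not depend on $\kappa$.

In cases (a) and (b), (17) holds with $e(h)$ for every bounded $\theta$. Taking $\kappa=1$, $m=0$ and $P=\ell_\theta$ shows that item 1 implies item 3. Taking $\ell_\theta=\theta_T$ shows that item 3 implies item 2. If $e(h)>0$, Theorem 1 with $\kappa=0$ and $\sigma=e(h)$ contradicts item 2. ∎

**Proof of Corollary 2.** By continuity where $\phi_n\ne0$, it suffices to consider points with nonzero coordinates. For $\rho<1$, such points of $B_\rho$ have $|x_i|=\rho^{y_i}$ with $y\ge w$. There,

$$
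|x^{a_j}|/\|\phi_n(x)\|\asymp\rho^{\max_l y^\top(a_j-a_l)}.
$$

The $j$th coordinate vector therefore has order

$$
g_j=\min_{y\ge w}\max_l y^\top(a_j-a_l).
$$

Linear programming duality identifies $g_j$ with the right side of (12).

Let $v$ have $j$th component $v_j\ne0$, and let $y$ attain this minimum. Take $x_i=\rho^{y_i}s_i$ with $s\in[1/2,1]^n$. Distinct monomials are linearly independent on this cube, so

$$
\sup_s|\phi_n^\top v|\ge c|v_j|\rho^{y^\top a_j},\qquad \|\phi_n\|\le\sqrt q\,\rho^{\min_l y^\top a_l}.
$$

Hence $\gamma(v)\le g_j$, and (3) gives $e_j=g_j$.

Finally, $g_j=0$ exactly when $a_j$ minimizes a linear form with strictly positive coefficients over the Newton polyhedron. This is the compact-face condition. ∎

## V. Examples

All examples have $n=2$ and $\kappa=0$, so $w=(2,1)$.

### Example 1: Wing Rock

The model in [3] is in normal form with $\phi_2=(x_1,x_2)^\top$. Both exponents are zero. Both terminal coefficients can therefore be identified whenever they exist, however fast $b(t)$ varies.

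Adding cubic terms gives $\phi_2=(x_1,x_2,x_1^3,x_1^2x_2,x_1x_2^2)^\top$. Formula (12) yields the exponents $(0,0,4,4,3)$. The linear coefficients remain identifiable under mere convergence. The full vector is identifiable on $\mathcal S_\sigma(L)$ exactly when $\sigma>4$.

### Example 2: Fractional Thresholds

For the normal-form regressor $\phi_2=(x_1^2,x_2^5,x_1x_2^3)^\top$, the exponents are $(0,0,1/2)$. The exponents of Lemma 2 are $(0,1,1)$. The additional information lies in the thin region $|x_1|\asymp|x_2|^{5/2}$. For Lipschitz parameters, visiting this region gives an error $O(\sqrt{T-t})$, while (11) alone gives no convergence of the last two estimates.

More generally, take integers $p\ge0$, $s\ge2$ and $B$ with $sB-p\ge2s$, and let

$$
\phi_2=(x_1^s,\ x_2^{sB-p},\ x_1^{s-1}x_2^B)^\top.
$$

For $j=3$ the maximum in (12) is attained at $a=(s-1,B-p/s)$, so $e_3=p/s$. Every nonnegative rational is thus the exponent of some second-order system.

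### Example 3: Mismatched Parameters

Let $\phi_1=(x_1,x_1^2,0)^\top$ and $\phi_2=(0,x_1,x_1^2)^\top$. For $x_1\ne0$, the kernel of $\Phi$ is spanned by $(x_1^2,-x_1,1)$. Only multiples of $v=(0,0,1)$ have positive order, and $\|\Pi v\|\asymp|x_1|$ near zero. The exponents are $(0,0,2)$, and case (b) shows that they are attained.

## VI. Conclusions

Whether a prescribed-time estimate can converge to the true terminal parameter depends on how the row space of the regressor degenerates at the origin. For analytic regressors this is measured by finitely many rational exponents. They give the exact threshold and the optimal rate for normal-form systems and for regressors depending only on $x_1$. For all strict-feedback systems satisfying our assumptions, they give the optimal rate when $\sigma\ge\sigma_0$.

For general mismatched systems with $\sigma<\sigma_0$, the bounds involving $e$ and $\bar e$ may differ, and we have not closed this gap. The lower bound concerns deterministic schemes and regularity imposed at the deadline only. The construction uses exact measurements, the derivative of the measured state, and gains that are singular at the end of each reset. Robustness to measurement noise is not claimed.

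## Appendix I: Proof of Lemma 1

We use the following facts from [16], [17]. Semialgebraic functions and restrictions of analytic functions to compact boxes are definable in the structure $\mathbb R_{\rm an}$. Definability is preserved by first-order constructions, including suprema. A positive definable function on $(0,1]$ is asymptotic to $c\rho^\gamma$ as $\rho\to0$, for some $c>0$ and rational $\gamma$.

*Orders.* Since $\|\Pi(x)v\|=\operatorname{dist}(v,\ker\Phi(x))$ and $\kappa$ is rational, $E_\rho(v)$ is definable. By Assumption 1 and the identity theorem, $E_\rho$ is a norm. It is nondecreasing in $\rho$ and at most $\|v\|$. Hence $E_\rho(v)\asymp\rho^{\gamma(v)}$ with $\gamma(v)\ge0$ rational.

The sets $\{v:\gamma(v)\ge g\}\cup\{0\}$ are nested subspaces, so $\gamma$ takes at most $q$ values. Choose a basis $v_1,\dots,v_q$ such that each of these subspaces is spanned by basis vectors. Write $\gamma_j=\gamma(v_j)$. A nonzero combination of basis vectors with a common order has exactly that order. Set

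$$
W_\rho=[\rho^{-\gamma_1}v_1,\dots,\rho^{-\gamma_q}v_q].
$$

Then (4a) follows from (3).

*A uniform estimate.* We claim that

$$
E_\rho(W_\rho a)\asymp\|a\|\quad\text{uniformly for }0<\rho\le1.\tag{19}
$$

The upper bound is the triangle inequality. If the lower bound fails, then $E_{\rho^{(l)}}(W_{\rho^{(l)}}a^{(l)})\to0$ for some unit vectors $a^{(l)}\to a$. By the upper bound we may replace $a^{(l)}$ by $a$.

Let $g$ be the least $\gamma_j$ with $a_j\ne0$. For all $\rho,\lambda\in(0,1]$, monotonicity gives

$$
E_\rho(W_\rho a)\ge E_{\lambda\rho}(W_\rho a)\ge c\lambda^g-C\sum_{\gamma_j>g}\lambda^{\gamma_j}.
$$

For a small fixed $\lambda$, the right side is positive and independent of $\rho$. This contradiction proves (19).

*Choice of points.* Let $\Omega$ be the set where $\Phi$ has maximal rank. It is open and dense, and $\Pi$ is continuous on it. The function

$$
\|\Pi(x)v\|=\sup_{y:\ \Phi(x)^\top y\ne0}\frac{|y^\top\Phi(x)v|}{\|\Phi(x)^\top y\|},
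$$

with an empty supremum read as zero, is lower semicontinuous. Hence $E_\rho$ is unchanged if $x$ is restricted to $B_\rho\cap\Omega$.

Consider all rows of the matrices $F_\rho(\xi)$ with $\xi\in[-1,1]^n$ and $\Lambda_\rho\xi\in\Omega$. By (19), they form a bounded spanning set. As in the barycentric spanner construction [18], choose $q$ rows whose determinant has at least half the supremal absolute value. Let $p_1,\dots,p_q$ be the corresponding points.

By Cramer's rule, every other row is a combination of the chosen rows with coefficients of size at most $2$. Therefore

$$
E_\rho(W_\rho a)\le2q^{3/2}\max_j\|F_\rho(p_j)a\|,
$$

and (19) gives (4b) with a constant independent of $\rho$.

*Tolerance.* Keep that constant fixed. Let $r(\rho)$ be the supremum of the radii $r\le1$ for which some points $p_j\in[-1,1]^n$ satisfy (4b) and

$$
\|F_\rho(\xi)-F_\rho(p_j)\|\le\rho\quad\text{whenever }\|\xi-p_j\|\le r.
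$$

The points just chosen show that $r(\rho)>0$. The function $r$ is definable, so $r(\rho)>\rho^N$ for some $N\ge1$ and all small $\rho$. Points with an admissible radius of at least $\rho^N$ satisfy both (4b) and (4c). ∎

## Appendix II: Proof of Lemma 2

Let $s$ be the maximal rank of $\Phi$, and put $G=\Phi^\top\Phi$. Let $c_j$ be the $j$th elementary symmetric function of the eigenvalues of $G$, with $c_0=1$. Define the analytic functions

$$
D=c_s,\qquad K=\sum_{j=1}^s(-1)^{j-1}c_{s-j}G^j.
$$

Then $D\not\equiv0$. Diagonalizing $G$ shows that $\Pi=K/D$ wherever $D\ne0$. Assumption 1 implies $Kv\not\equiv0$ for $v\ne0$.

For a nonzero analytic function $f$, let $\operatorname{ord}f$ be the least weighted degree $w^\top a$ in its Taylor series at zero, and let $f_0$ be the sum of the terms of that degree. Then $\rho^{-\operatorname{ord}f}f(\Lambda_\rho\xi)\to f_0(\xi)$ locally uniformly.

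The first assertion follows with $\bar\gamma(v)=\operatorname{ord}(Kv)-\operatorname{ord}D$, for all $\xi$ at which $D_0$ and $(Kv)_0$ are nonzero. Taking such a $\xi$ in the cube gives $\bar\gamma\ge\gamma$.

If $\Phi$ depends only on $x_1$, then $\|\Pi v\|\asymp|x_1|^d$ for small $x_1\ne0$, with an integer $d\ge0$, and $\Pi=0$ at $x_1=0$. Both orders then equal $dw_1$.

Choose a basis $\bar v_j$ adapted to $\bar\gamma$, and form $\bar W_\rho$ as in Appendix I. This gives (4a). Locally uniformly on $\{D_0\ne0\}$,

$$
\bar F_\rho(\xi)\to H(\xi):=\frac{[(K\bar v_1)_0(\xi),\dots,(K\bar v_q)_0(\xi)]}{D_0(\xi)}.
$$

The columns of $H$ are linearly independent functions. Initial forms of different degrees have no monomial in common. A relation among those of one degree would give a combination of basis vectors with a higher order, contrary to the choice of basis.

The rows of $H(\xi)$, for $\xi$ in the cube with $D_0(\xi)\ne0$, therefore span $\mathbb R^q$. Choose points $p_{q+1},\dots,p_{2q}$ that supply $q$ independent rows. Local uniform convergence gives (4b) and (5). ∎

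## Appendix III: Proof of Lemma 4

Put $\chi_i=\xi_i/(R\nu^{n+2-i})$ and $s=-\ln\nu$, the temporal transformation used in [3]. Then

$$
\frac{d\chi_i}{ds}=(n+2-i)\chi_i+\ell\chi_{i+1}+\tilde f_i,\qquad \chi_{n+1}=b\alpha_n,
$$

where $\tilde f_i=\ell f_i/(R\nu^{n+1-i})$. Since $\|\underline\xi_i\|\le R\nu^{n+2-i}\|\underline\chi_i\|$, a bound on $\underline\chi_i$ gives a bound on $\tilde f_i$.

Initially $|\chi_i|\le1$. Induction gives $|z_i(0)|\le(1+2/3)/4<1/2$. Consider the maximal solution in the open set where all $|z_i|<1$.

Suppose that $\underline\chi_{i-1}$, $\alpha_{i-1}$ and $d\alpha_{i-1}/ds$ are bounded, which is trivial for $i=1$. Then $\chi_i=4z_i+\alpha_{i-1}$ is bounded, and

$$
4\frac{dz_i}{ds}=H_i-\ell b_i\beta(z_i),\qquad H_i=(n+2-i)\chi_i+\tilde f_i+4\ell z_{i+1}-\frac{d\alpha_{i-1}}{ds}.
$$

Here $b_i=1$ for $i<n$, $b_n=b$, and $z_{n+1}=0$. The term $H_i$ is bounded, so Lemma 3 bounds $\alpha_i$ and keeps $z_i$ away from $\pm1$. It follows that $dz_i/ds$ and $d\alpha_i/ds$ are bounded, which completes the induction.

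The solution thus stays in a compact subset of the domain on each bounded $s$-interval, so it exists for all $s\ge0$. The bounds on $\chi$ and $\alpha_n$ give $\|\xi\|+|\bar u|\le CR\nu$. ∎
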